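\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Screening with Disadvantaged Agents:\\ A Short Proof by a Random Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the school admissions model of Beyhaghi, Camara, Hartline, Johnsen, and Long, a student's test score is skill times effort, and effort is capped by a private budget. Their main theorem treats two skill levels, one on each side of the school's standard, and $n$ budgets that may be correlated with skill. When students break ties toward less effort, some optimal admission rule rises with constant slope, apart from at most one jump, until admission is certain. The theorem also gives finitely many candidates for the position and height of the jump.

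This paper gives a short, self-contained proof of the whole theorem. Given any admission rule, we use the utility that it offers to low-skill students to draw a random position for a single jump. On average, the resulting rule admits every high-skill type at least as often as the given rule, and every low-skill type at most as often. It then remains to maximize a piecewise linear function of one variable.

\section{Introduction}
\label{s:intro}

A {\em principal} who screens {\em agents} by a test observes their performance but not its cause. A good score can come from talent or from ample time to prepare. A school that wants talented students must therefore design its admission rule around the effort that each kind of student is willing and able to spend.

\citet{BCHJL23} model this problem by giving each agent a private skill and a private budget on effort. They solve the case of two skills and $n$ budgets, in which the principal gains from admitting the high skill and loses from admitting the low skill, and indifferent agents choose less effort. Their optimal rule begins by offering just enough probability of admission to repay a low-skill agent's effort. It then jumps at most once, and continues at the same slope until it reaches 1. If there is a jump, it occurs at zero or at the best score of a low-skill type, and the rule reaches 1 at the best score of a high-skill type.

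Our main result is a simpler proof of this theorem. The key observation is that the utility of a low-skill agent is a weakly increasing function of its budget. After division by its supremum $h$, this function can be read as a probability distribution over scores. We draw a score from that distribution, round it down to zero or to the best score of a low-skill type, and place one jump of height $h$ there. In expectation, the principal does at least as well as before on every type of agent. Hence one of the realized rules is at least as good as the original.

The argument of \citet{BCHJL23} narrows the class of rules in six stages. It establishes monotonicity (their Lemma~2.5), a pointwise lower bound, a lower bound on the slope, constancy of the slope, the exclusion of a corner case, and the sufficiency of one jump (their Lemmas~3.8--3.12). A final argument supplies the position and height of the jump. Here a single averaging step, Lemma~\ref{lem:random}, replaces all six stages and also supplies the position. It applies directly to an arbitrary rule, so the existence of an optimum comes out of the proof as well. We use no outside result.\footnote{The version of their paper cited here states Lemmas~3.8--3.12 and defers their proofs, and the final argument, to a full version. Our comparison is therefore with the structure of the argument as they describe it. We know of no other proof of the theorem.}

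\paragraph*{Related Works}

The model, the theorem, and the polynomial-time search that it implies are due to \citet{BCHJL23}. We also borrow their view of an agent's utility as height above a zero-utility line. Our running maximum of low-skill utility is a close relative of their ``ratcheting'' of an allocation rule and of their lower bound on its slope. Their paper surveys the connections of the model to budgeted mechanism design, strategic classification, and fairness.

Writing a monotone function as an average of step functions is a classical idea. In mechanism design, it gives a well-known proof that a posted price is an optimal way to sell one item to one buyer, a result of \citet{Mye81} and \citet{RZ83}. For the corresponding extreme-point view, see \citet{MV07} and \citet[Chapter~2]{Bor15}. We adapt that proof. The function that we decompose is utility as a function of budget, where the classical proof decomposes allocation as a function of value. The decomposition does not preserve the principal's objective, and our contribution is to show that it can only raise it.

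\section{Setting and Basic Structures}
\label{s:setting}

This section recalls the two-skill admission game of \citet{BCHJL23}. An agent has a private type $(s,b)$, with skill $s\in\{s_L,s_H\}$ and budget $b\in\{b_1,\ldots,b_n\}$. The principal has a skill threshold $\tau$, and
\[
0<s_L<\tau<s_H,\qquad 0<b_1<\cdots<b_n .
\]
The joint distribution of $(s,b)$ is known and arbitrary. These data form a {\em correlated admission game}. We write $b_0=0$.

The principal announces an {\em allocation rule}, which is any function $y:\reals_+\to[0,1]$. The agent picks an effort $e\in[0,b]$, exhibits {\em quality} $q=s\cdot e$, and is admitted with probability $x=y(q)$. Thus the agent can reach the qualities $q\le s\cdot b$, and has utility $x-q/s$. Admitting the agent is worth $s-\tau$ to the principal. If types $(s_H,b_k)$ and $(s_L,b_k)$ obtain allocations $x_{H,k}$ and $x_{L,k}$ under $y$, the principal's expected utility is
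\begin{equation}
\label{eqn:objective}
u_P(y)=\sum_{k=1}^n\alpha_k\,x_{H,k}-\sum_{k=1}^n\beta_k\,x_{L,k},
\end{equation}
where $\alpha_k=(s_H-\tau)\Pr[(s_H,b_k)]$ and $\beta_k=(\tau-s_L)\Pr[(s_L,b_k)]$. We will use only that these weights are non-negative. A rule is {\em optimal} if it maximizes $u_P$.

\paragraph*{Menus and Tie-breaking}

In \citet[Definition~3.7 and Figure~2]{BCHJL23}, an indifferent agent takes the smallest of its best options. If those options begin just after a jump at quality $t$, the agent takes quality $t+\epsilon$ in the limit $\epsilon\to0$. We express this convention by adding limit points to the menu.

\begin{definition}[Menu]
\label{def:menu}
Under a rule $y$, the {\em menu} of type $(s,b)$ is the closure of $\{(q,y(q)):0\le q\le s\cdot b\}$. Its points are {\em options}. Among the options $(q,x)$ that maximize $x-q/s$, the type chooses the smallest.
\end{definition}

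\noindent The maximizers form a nonempty compact subset of a line of positive slope. So the smallest one exists, and it is smallest in both coordinates. Appendix~\ref{a:limits} checks that the limit points do not affect the principal's optimal value.

\section{The Optimal Mechanism for Two Skills and $n$ Budgets}
\label{s:main}

This section states the theorem, explains the idea of the proof (Section~\ref{s:discussion}), and gives the proof in full (Section~\ref{s:proof}). The optimal rule has the following shape.

\begin{definition}
\label{def:stair}
A {\em slanted-stair function} with slope $\sigma>0$ is a weakly increasing $f:\reals_+\to[0,1]$ with $f(0)=0$, for which there are qualities $0=a_0<\cdots<a_m$ such that $f$ is affine with slope $\sigma$ on each {\em slanted-step} $(a_{r-1},a_r]$ and equals 1 beyond $a_m$. Its discontinuities are {\em jumps}. When there is a jump at 0, the origin alone is counted as the first slanted-step.
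\end{definition}

\begin{theorem}[Main Result; Theorem~3.2 of \citealp{BCHJL23}]
\label{thm:main}
Every correlated admission game with $0<s_L<\tau<s_H$ and $0<b_1<\cdots<b_n$ has an optimal rule that is a slanted-stair function with slope $1/s_L$ and at most one jump, and that satisfies the following:
\begin{enumerate}
\item its first slanted-step lies on the low-skill zero-utility line $x=q/s_L$;
\item its jump, if any, is at quality $0$ or at quality $s_L\cdot b_i$ for some $i\in\{1,\ldots,n\}$;
\item its second slanted-step, if any, reaches allocation 1 at quality $s_H\cdot b_j$ for some $j\in\{1,\ldots,n\}$.
\end{enumerate}
\end{theorem}

\noindent As \citet[Corollary~3.3]{BCHJL23} observe, the theorem leaves $O(n^2)$ candidates to search. Our proof comes with a formula for comparing them, which gives the following bound (proved in Appendix~\ref{a:runtime}).

\begin{corollary}[Running Time]
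\label{cor:runtime}
In the setting of Theorem~\ref{thm:main}, an optimal rule can be found with $O(n^2)$ arithmetic operations and comparisons.
\end{corollary}

For the rest of the paper we measure skill and quality in units of $s_L$, which changes no effort or allocation. Thus $s_L=1<s_H$. The maximum quality of the $k$th low-skill type is $b_k$, and that of the $k$th high-skill type is $c_k=s_H\cdot b_k$. For $t,h\ge0$, define the rule
\[
f_{t,h}(q)=\min\{1,\;q+h\cdot\ind{q>t}\}.
\]
It follows the low-skill line, is lifted by $h$ after quality $t$, and is capped at 1.

\subsection{Discussion of the Random Jump}
\label{s:discussion}

An example shows why a second jump is unnecessary. Take $s_H=2$ and budgets $0.1$, $0.3$, and $0.5$. Let $y$ be the slanted-stair function of slope 1 with two jumps of height $0.1$, at qualities $0.1$ and $0.3$. Now toss a fair coin to select one of the two positions, and put the entire height $0.2$ there. The allocations are as follows.

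\begin{center}
\begin{tabular}{l|ccc|ccc}
 & \multicolumn{3}{c|}{high skill} & \multicolumn{3}{c}{low skill}\\
rule & $b_1$ & $b_2$ & $b_3$ & $b_1$ & $b_2$ & $b_3$\\ \hline
$f_{0.1,\,0.2}$ & 0.4 & 0.8 & 1 & 0 & 0.3 & 0.3\\
$f_{0.3,\,0.2}$ & 0.2 & 0.8 & 1 & 0 & 0 & 0.5\\ \hline
their average & 0.3 & 0.8 & 1 & 0 & 0.15 & 0.4\\
$y$ & 0.3 & 0.8 & 1 & 0 & 0.2 & 0.5
\end{tabular}
\end{center}

High-skill agents keep working until they exhaust their budget or are sure of admission, and the coin preserves their expected allocation. For low-skill agents, the coin preserves expected {\em utility}. Under $y$ they work their way to the last jump that they can afford, whereas under the coin they sometimes stop earlier. Allocation is utility plus effort, so their expected allocation weakly falls.

For a general rule, one might worry that the cap at 1 cuts off part of the tall jump and so costs the high-skill agents allocation. This does not happen. The cap binds only at qualities above $1-h$, and a rule that offers low-skill utility $h$ must already offer it by then.

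\subsection{The Proof of Theorem~\ref{thm:main}}
\label{s:proof}

We compare all rules with the explicit function
\begin{equation}
\label{eqn:V}
V(t,h)=\sum_{k=1}^n\alpha_k\,f_{t,h}(c_k)-\sum_{k=1}^n\beta_k\,(t+h)\,\ind{t<b_k}.
\end{equation}
The first lemma checks that the principal can secure $V(t,h)$. The second is the averaging step.

\begin{lemma}[Value of one jump]
\label{lem:value}
For all $t,h\ge0$, we have $u_P(f_{t,h})\ge V(t,h)$.
\end{lemma}

\begin{proof}
Suppose that type $(s_H,b_k)$ considers an option with allocation below $f_{t,h}(c_k)$. It can afford to raise its quality by a small $\delta>0$, which gains at least $\delta$ and costs $\delta/s_H<\delta$. So the option it chooses has allocation $f_{t,h}(c_k)$.

If $b_k\le t$, type $(s_L,b_k)$ has no option of positive utility and chooses $(0,0)$. If $b_k>t$, its allocation is at most $t+h$. This is trivial when $t+h\ge1$. Otherwise $(t,t+h)$ is in its menu and gives the largest possible utility $h$, so the chosen option is no larger. Now compare \eqref{eqn:objective} with \eqref{eqn:V}.
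\end{proof}

\begin{lemma}[Random jump]
\label{lem:random}
For every allocation rule $y$, there are $t\in\{b_0,\ldots,b_n\}$ and $h\ge0$ such that $u_P(y)\le V(t,h)$.
\end{lemma}

\begin{proof}
Let
\[
U(q)=\sup_{0\le p\le q}\,\bigl(y(p)-p\bigr),\qquad h=\sup_{q\ge0}U(q).
\]
Then $U(q)$ is the utility of a low-skill agent with budget $q$. It is weakly increasing, and $0\le U\le h\le1$. Draw $\theta$ uniformly from $[0,h]$, with $\theta=0$ if $h=0$. Let $T$ be the largest of $b_1,\ldots,b_n$ at which $U\le\theta$, or $T=0$ if there is none. For $q>0$, the event $\theta<U(q)$ implies $T<q$, and the two events coincide when $q$ is a budget. Therefore
\begin{equation}
\label{eqn:cdf}
h\cdot\Pr[T<q]\;\ge\;U(q)\quad\text{for all $q>0$, with equality at $q=b_1,\ldots,b_n$.}
\end{equation}

{\em High-skill types.} Every option $(q,x)$ of type $(s_H,b_k)$ has $q\le c_k$ and $x-q\le U(c_k)$. If $c_k+h\le1$, the cap does not bind, and \eqref{eqn:cdf} gives
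\[
\E[f_{T,h}(c_k)]=c_k+h\cdot\Pr[T<c_k]\ge c_k+U(c_k)\ge x_{H,k}.
\]
If $c_k+h>1$, then all $p>c_k$ have $y(p)-p\le1-c_k<h$, so $U(c_k)=h$. By \eqref{eqn:cdf}, $h\cdot\ind{T<c_k}=h$ almost surely. Hence $\E[f_{T,h}(c_k)]=1\ge x_{H,k}$.

{\em Low-skill types.} Let type $(s_L,b_k)$ choose the option $(q,x_{L,k})$, so that $x_{L,k}=q+U(b_k)$. We claim that $T\le q$ whenever $T<b_k$. Indeed, if $q<T$, this option is also in the menu of a low-skill agent with budget $T>0$. Then $U(b_k)\le U(T)\le\theta$, and so $T\ge b_k$. The claim and the equality in \eqref{eqn:cdf} give
\[
\E\bigl[(T+h)\,\ind{T<b_k}\bigr]\le q+U(b_k)=x_{L,k}.
\]

Weighting these bounds by $\alpha_k$ and $\beta_k$ yields $\E[V(T,h)]\ge u_P(y)$. So some value $t$ of $T$ has $V(t,h)\ge u_P(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$. The function $h\mapsto V(t,h)$ is continuous and piecewise linear on $[0,\infty)$, with breakpoints among the numbers $1-c_j$ for which $t<c_j<1$. On its last, unbounded piece, the first sum in \eqref{eqn:V} is constant, so the function is weakly decreasing there. It is therefore maximized at $h=0$ or at a breakpoint.

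Let $(t^*,h^*)$ maximize $V$ over the finite set
\[
C=\bigl\{(b_i,0):0\le i\le n\bigr\}\;\cup\;\bigl\{(b_i,1-c_j):0\le i\le n,\ 1\le j\le n,\ b_i<c_j<1\bigr\}.
\]
By Lemma~\ref{lem:random}, the preceding paragraph, and Lemma~\ref{lem:value}, every rule $y$ satisfies
\[
u_P(y)\le V(t^*,h^*)\le u_P(f_{t^*,h^*}).
\]
So $f_{t^*,h^*}$ is optimal. If $h^*=0$, it follows the low-skill line up to allocation 1 and has no jump. Otherwise it follows that line up to $t^*=b_i$, jumps by $h^*=1-c_j$, and continues with slope 1 until it reaches allocation 1 at $c_j$. In the original units, the slope is $1/s_L$, the jump is at $s_L\cdot b_i$ (which is 0 for $i=0$), and allocation 1 is reached at $s_H\cdot b_j$.
\end{proof}

\appendix

\section{Deferred Proofs of Supplementary Statements}

The proof of Theorem~\ref{thm:main} does not use this appendix.

\subsection{Proof of the Running Time}
\label{a:runtime}

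\begin{proof}[Proof of Corollary~\ref{cor:runtime}]
It suffices to maximize $V$ over the $O(n^2)$ points of $C$. Let $W=\sum_k\alpha_k\min\{1,c_k\}$. Then $V(b_i,0)=W-b_i\sum_{k>i}\beta_k$, and for $b_i<c_j<1$,
\[
V(b_i,1-c_j)=W+(1-c_j)\sum_{k\le j:\;c_k>b_i}\alpha_k+\sum_{k>j}\alpha_k\max\{0,1-c_k\}-(b_i+1-c_j)\sum_{k>i}\beta_k .
\]
Each sum runs over an interval of indices. Precompute the prefix sums and, for each $i$, the first $k$ with $c_k>b_i$. This takes $O(n^2)$ operations, after which each point of $C$ takes $O(1)$.
\end{proof}

\subsection{Proof that Limit Options Do Not Change the Optimal Value}
\label{a:limits}

\begin{fact}
In the setting of Theorem~\ref{thm:main}, suppose that agents may choose only actual points $(q,y(q))$. Over the rules for which every type has a smallest utility-maximizing such point, the supremum of the principal's utility is still $V(t^*,h^*)$.
\end{fact}

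\begin{proof}
A utility-maximizing point of the graph also maximizes utility over its closure, and the proof of Lemma~\ref{lem:random} does not use tie-breaking. So $V(t^*,h^*)$ remains an upper bound.

If $h^*=0$, the rule $f_{t^*,h^*}$ is continuous and attains the bound. Otherwise, take $\epsilon>0$ so small that no $b_k$ or $c_k$ lies in $(t^*,t^*+\epsilon]$, and use the rule $q\mapsto\min\{1,\,q+h^*\cdot\ind{q\ge t^*+\epsilon}\}$. Type $(s_H,b_k)$ chooses quality $\min\{c_k,1-h^*\}$ and obtains $f_{t^*,h^*}(c_k)$. Type $(s_L,b_k)$ chooses $(0,0)$ if $b_k\le t^*$, and $(t^*+\epsilon,\,t^*+h^*+\epsilon)$ otherwise. The principal's utility is at least $V(t^*,h^*)-\epsilon\sum_k\beta_k$, and $\epsilon$ can be arbitrarily small.
\end{proof}

\end{document}
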